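\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[a4paper,hscale=0.7,vscale=0.75,centering]{geometry}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{coroll}[prop]{Corollary}
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[prop]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sequential MCMC without control of the mode weights]{Sequential
  Markov Chain Monte Carlo without control of the mode weights}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  Error bounds for sequential MCMC methods deteriorate when a
  metastable component that matters at a later time is very light at an
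  earlier time. We construct a particle system that does not have this
  defect. We work on a product space and assume that the MCMC generators
  have at most $k$ small eigenvalues, also after some coordinates have
  been frozen. We show that the transition probabilities of a long MCMC
  run can then be approximated in polynomial time, and we use them to
  decide which particles to keep. The resulting method samples from the
  target and estimates its normalizing constant in polynomial time
  whenever some rule for selecting particles between long runs can
  produce a sample in polynomial time, even a rule that knows where the
  modes are. In particular, it follows a state space that splits
  repeatedly into almost disconnected components whose weights may become
  exponentially small and cross. In an example of this kind, all methods
  that select particles by their energies need exponential time.
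\end{abstract}

\maketitle

\section{Introduction}

\subsection{Evolving measures and metastable components}
Let $S=A^d$, where $A$ is a set with $q\geq2$ elements, and consider
probability measures
\[
\mu_t(x)=\frac1{Z_t}\,\exp(-\U_t(x)),\qquad t=1,\ldots,n.
\]
The functions $\U_t:S\to\mathbb R$ can be evaluated, but the constants
$Z_t$ are unknown. We are also given an initial distribution $\mu_0$ on
$S$ that can be sampled, and for each $t\ge1$ a Markov generator $\L_t$
that is reversible w.r.t.\ $\mu_t$, with Dirichlet form $\EE_t$. We
normalize the total jump rate to be at most one. An \emph{MCMC step} is a
step of the transition matrix $I+\L_t$, so a run of length $s$ takes $s$
steps on average. For a signed measure $m$ we write
$\ip fm=\sum_xf(x)m(x)$ and $\|m\|=\sum_x|m(x)|$.

Sequential MCMC methods approximate the measures $\mu_t$ by alternating
MCMC moves with resampling according to importance weights. Eberle and
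Marinelli \cite{EM} proved non-asymptotic error bounds for such a method.
One of them \cite[Theorem 2.10]{EM} allows $S$ to consist of fixed
components $S_i$ between which the dynamics cannot move. It depends on
the ratio
\begin{equation}\label{eq:ratio}
\max_i\ \max_{r\le s}\ \mu_s(S_i)/\mu_r(S_i).
\end{equation}
Their first open problem concerns the more realistic situation in which
$S$ breaks up over time into a growing number of nearly disconnected
pieces.

The ratio (\ref{eq:ratio}) is a serious limitation. The logarithms of the
weights $\mu_t(S_i)$ are usually of order $d$. If the free energies of
two components cross, the ratio is exponentially large, and resampling
removes the eventual winner while it is still light. Omitting the
resampling, as in annealed importance sampling \cite{Neal}, preserves
light components. But then a component created by $m$ successive
splittings may be found only with a probability that is exponentially
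small in $m$. Our purpose is to show that both difficulties can be avoided
at once, without any knowledge of the components.

\smallskip

We make one structural assumption. For a word $a\in A^j$, $0\le j\le d$,
let $S_a$ be the set of states whose first $j$ coordinates form $a$. Let
$\L_t^a$ be the generator on $S_a$ obtained from $\L_t$ by suppressing
the jumps that leave $S_a$. It is reversible w.r.t.\
$\mu_t(\cdot\,|S_a)$. Throughout, we assume that for some
$k\in\mathbb N$ and $\gamma\in(0,1]$,
\begin{equation}\tag{M}\label{eq:M}
\text{each $-\L_t^a$ has at most $k$ eigenvalues in $[0,\gamma)$,
counted with multiplicity.}
\end{equation}
Thus there are at most $k$ metastable states on the time scale
$1/\gamma$. The barriers between them can be of any height. For example,
(\ref{eq:M}) holds for the heat bath dynamics of every mixture of $k$
product measures, with $\gamma=1/d$; see Example 1 below.

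We fix a number $h\geq\max_{t\ge1,\,x}\log(2/\mu_t(x))$, typically of
order $d$, and put $\lambda=h/\gamma$. Note that $\lambda\geq h\geq1$.
Given a number $M$ of particles, we choose
\begin{equation}\label{eq:par}
N=2qkd^2M^2,\qquad \Lambda\geq4h^2(d\lambda M)^4,\qquad
P_t=e^{\Lambda\L_t}.
\end{equation}
A transition according to $P_t$ is called a \emph{move}.

\subsection{The particle system}\label{sec:alg}
The construction has two layers. The inner layer produces, for given $t$
and $x$, a random probability measure $\widehat P_t(x,\cdot)$ on $S$,
which we call a \emph{particle tree}. Each word $a$ receives a mass $m_a$
and, if $m_a>0$, a probability measure $\beta_a$ on $S_a$. For the empty
word, $m_\emptyset=1$ and $\beta_\emptyset=P_t(x,\cdot)$. If $a$ has
length less than $d$ and $m_a>0$, we draw $N$ independent points from
$\beta_ae^{\lambda\L_t^a}$. Denoting their empirical distribution by
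$\xi_a$, we set
\[
m_{ac}=m_a\,\xi_a(S_{ac}),\qquad\beta_{ac}=\xi_a(\cdot\,|S_{ac}),
\qquad c\in A.
\]
Extensions of a word of mass zero have mass zero. Finally,
$\widehat P_t(x,y):=m_y$ for $y\in A^d$.

The tree has exponentially many nodes. However, a node is simulated only
when it is first needed, and it is then stored. Both sampling from
$\widehat P_t(x,\cdot)$ and computing $\widehat P_t(x,y)$ exactly involve
a single branch.

\smallskip

The outer layer starts from $e_0=\mu_0$ and performs the following steps
for $t=1,\ldots,n$.
\begin{itemize}
\item[(i)] Draw $X_1,\ldots,X_M$ independently from
  $e_{t-1}/\|e_{t-1}\|$.
\item[(ii)] Attach independent particle trees
  $\widehat P_{t,i}=\widehat P_t(X_i,\cdot)$ to these points, and define
  their upper envelope and their average,
  \[
  e_t(y)=\max_i\widehat P_{t,i}(y),\qquad
  g_t(y)=\frac1M\sum_i\widehat P_{t,i}(y).
  \]
\item[(iii)] Draw $Y_1,\ldots,Y_{M^2}$ independently from $g_t$, and put
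  \[
  \nu_t^M=\frac1{M^2}\sum_{l}\frac{\mu_t(Y_l)}{g_t(Y_l)}\,\delta_{Y_l},
  \qquad\eta_t^M=\nu_t^M/\|\nu_t^M\|.
  \]
\end{itemize}
The measures $Z_t\nu_t^M$ and $\eta_t^M$ can be computed without knowing
$Z_t$. The mass of the first one is our estimate of $Z_t$.

To draw from $e_t/\|e_t\|$, choose $i$ uniformly, draw $y$ from
$\widehat P_{t,i}$, and accept $y$ if $i$ is the smallest maximizer of
$j\mapsto\widehat P_{t,j}(y)$. The acceptance probability is
$\|e_t\|/M\geq1/M$. In words, \emph{an offspring survives if its own
parent is the particle most likely to have produced it}. Particles in the
same component compete with each other, whereas a particle that is alone
in its component has no competitors. Importance weights are used only in
step (iii), and they are not passed on.

\subsection{Relation to earlier work}
Several authors have extended the multimodal bound of \cite{EM}.
\begin{itemize}
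\item Schweizer \cite{Sch} treats nested partitions without transitions
  between components; see also \cite{AV}. Paulin, Jasra and Thiery
  \cite{PJT} allow some transitions, and Mathews and Schmidler \cite{MS}
  use kernels restricted to a partition. Lee and Santana-Gijzen
  \cite{LS1} treat mixtures, and Han, Iyer and Slep\v cev \cite{HIS} treat
  Langevin dynamics at low temperature. These bounds all require control
  of the weights along the path. For simulated and parallel tempering,
  a condition of this kind is necessary for rapid mixing \cite{WSH}.
\item Light regions can be kept populated if they are known in advance,
  either as bins \cite{HK} or through the positions of the modes
  \cite{TRR}. The closest result of this type is \cite{LS2}. There a point
  in each mode is given, and the modes are weighed by concentrating the
  target around these points, under an assumption on the weights of the
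  concentrated components.
\item Koehler, Lee and Vuong \cite{KLV} show that if a generator has few
  small eigenvalues, then a few exact samples from the target suffice to
  produce new ones. In that setting the samples supply the weights.
\end{itemize}
We are not aware of an earlier polynomial bound that allows arbitrarily
deep splitting and exponentially small weights when the modes are
unknown.

Several ingredients of our construction have a history. Computing a
probability by freezing one coordinate after another goes back to
\cite{JVV} and \cite{Chib}, where each conditional distribution has to be
sampled. Here it need not be, and each branch of a particle tree is a
particle filter for one long run. The weights in step (iii) correspond to
the optimal weights of \cite{DMDJ}, which are usually intractable. The
normalized envelope is Shtarkov's maximum likelihood distribution
\cite{Sht}. Covering all reachable distributions stage by stage is a
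standard idea in reinforcement learning \cite{Du,Xie}, and \cite{LM} uses
low rank to represent distributions on words. The fact that a long
reversible run is nearly invariant under further local moves is exploited
in \cite{LMRRW}.

\subsection{Outline}
Section \ref{sec:mr} contains the results and three examples. The
particle trees are analyzed in Section \ref{sec:tree} and the selection
rule in Section \ref{sec:env}. In Section \ref{sec:acc} we deduce the
results on splitting and on the comparison with other selection rules.
The assertions about the examples are proved in the Appendix.

\section{Main results}\label{sec:mr}

\subsection{Approximation of transition probabilities}
The numbers $P_t(x,y)$ are typically exponentially small, and the
dynamics need not mix. Nevertheless, the rows of $P_t$ can be made
explicit.

\begin{thm}\label{thm:tree}
  For all $t\geq1$ and $x\in S$,
  \[
  \E\,\|\widehat P_t(x,\cdot)-P_t(x,\cdot)\|
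  \ \leq\ d\sqrt{2qk/N}+d\lambda\sqrt{2h}\,\Lambda^{-1/4}\ \leq\ 2/M.
  \]
\end{thm}
The proof is given in Section \ref{sec:tree}.

\subsection{A non-asymptotic error bound}
Some further assumption is needed, since even for mixtures a mode can be
so well hidden that finding it takes exponentially many evaluations of
the density \cite{GLR}. Let $C\geq1$. We call a measure $\rho$
\emph{$C$-accessible at time $t$} if $\rho=\rho_0T_1\cdots T_t$ for a
sub-probability measure $\rho_0$ and sub-stochastic matrices $T_s$
satisfying
\begin{equation}\label{eq:acc}
\rho_0(x)\leq C\mu_0(x),\qquad T_s(x,y)\leq C\,P_s(x,y)
\qquad\text{for all }x,y\in S.
\end{equation}
One may think of a guide who is allowed to bias each move by a factor
$C$. The total bias can be $C^t$, and the guide is not known to the
algorithm. In terms of $\rho_s=\rho_0T_1\cdots T_s$ and the fluxes
$\rho_{s-1}(x)T_s(x,y)$ all constraints are linear, so the $C$-accessible
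measures form a convex set. A related one-step condition appears in
\cite{Gol}, together with a bound on the mismatch of the intermediate
targets. We do not need a bound of the latter kind.

We measure the error by
\[
\varepsilon_t^M:=\sup_{|f|\leq1}\
\E\,\big|\ip f{\nu_t^M}-\ip f{\mu_t}\big|.
\]
Taking $f=1$ shows that $\varepsilon_t^M$ bounds the mean relative error
of the estimate of $Z_t$. Moreover,
$|\ip f{\eta_t^M}-\ip f{\nu_t^M}|\leq|1-\|\nu_t^M\||$. Hence the
corresponding error of $\eta_t^M$ is at most $2\varepsilon_t^M$, and the
law of a point drawn from $\eta_t^M$ is within total variation distance
$\varepsilon_t^M$ of $\mu_t$.

\begin{thm}\label{thm:main}
  Let $t\ge1$, and suppose that $\|(\mu_t-\rho)^+\|\leq\delta$ for a
  measure $\rho$ that is $C$-accessible at time $t$. Then
  \begin{equation}\label{eq:main}
  \varepsilon_t^M\ \leq\ 2\delta+\sqrt{C/M}+24\,t\,C^2k^2/M.
  \end{equation}
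  The expected total number of MCMC steps is at most $3nMN\Lambda$.
\end{thm}
The proof is given in Section \ref{sec:env}. With the smallest $\Lambda$
allowed in (\ref{eq:par}), an error $2\delta+\varepsilon$ is therefore
obtained at a cost polynomial in $n$, $d$, $q$, $k$, $h$, $1/\gamma$, $C$
and $1/\varepsilon$. Consecutive measures need not be close, and no
logarithmic Sobolev inequality is required. The weights of the components
enter the cost only through $h$, that is, logarithmically.

\subsection{Splitting into almost disconnected components}
We now verify accessibility from local conditions. Fix $b\geq1$. A
probability measure $\pi$ is called a \emph{mode at time $t$} if there is
a weight $w>0$, however small, such that
\begin{itemize}
\item[(a)] $w\pi\leq\mu_t$, and $\gamma w\var_\pi(f)\leq\EE_t(f)$ for
  all $f$;
\item[(b)] there is a set $D\subseteq S$ with $\mu_t(D)\leq bw$ and
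  $(\pi e^{\Lambda\L_t/2})(D)\geq1/2$.
\end{itemize}
The basic example is $\pi=\mu_t(\cdot\,|B)$ with $w=\mu_t(B)$. Then (a)
follows from a Poincar\'e inequality on $B$. Condition (b) says that $B$
is not drained into a much heavier region during a move. By counting
exits from $D$ in equilibrium, one sees that (b) holds if
\[
B\subseteq D,\qquad\mu_t(D)\leq b\,\mu_t(B),\qquad
\EE_t(1_D)\leq\mu_t(B)/\Lambda .
\]
One can take $D=S$ for a component of weight at least $1/b$, and $D=B$
for an almost disconnected component. While a component is in the process
of splitting, it can serve as $D$ for its parts. The rate of transitions
between these parts is then arbitrary.

A \emph{lineage} is a sequence $\pi_0=\mu_0,\pi_1,\ldots,\pi_t$ such
that, for $s\geq1$, $\pi_s$ is a mode at time $s$ and
\[
\|\pi_{s-1}\wedge\pi_s\|\geq1/b .
\]
This is a condition on the \emph{normalized} modes. They may move, merge
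and split.

\begin{thm}\label{thm:split}
  Suppose that $\mu_t$ is within total variation distance $\delta$ of a
  convex combination of endpoints $\pi_t$ of lineages. Then
  \[
  \varepsilon_t^M\ \leq\ 2\delta+3b/\sqrt M+1600\,t\,b^4k^2/M.
  \]
\end{thm}
The proof is given in Section \ref{sec:acc}. Thus the weight of a
component has to be comparable only to the weights of the components with
which it still communicates. Once it has separated from them, its weight
is unrestricted. Under (\ref{eq:M}), this answers the first open problem
of \cite{EM} with a bound free of the ratio (\ref{eq:ratio}). Example 3
shows that a new selection rule, and an assumption beyond local mixing of
$\L_t$, are both needed for such a bound.

\subsection{Comparison with all selection rules}
Accessibility is also necessary for any method built from the moves
$P_1,\ldots,P_n$. A \emph{procedure with budget $Q$} creates at most $Q$
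states. Each of them is either a new draw from $\mu_0$, or the result of
applying one of the moves $P_s$ to an earlier state. The procedure
finally outputs one of its states. Its choices may depend in any way on
the states created so far, and on complete knowledge of the problem. This
includes sequential MCMC with arbitrary resampling or look-ahead, as well
as simulated and parallel tempering, if their runs have length $\Lambda$.

Such a procedure can go back and forth in $t$, so we use the following
\emph{pooled version} of our algorithm. Perform $Q$ stages of (i) and
(ii), replacing $\widehat P_t(x,\cdot)$ at each stage by
$n^{-1}\sum_{s=1}^n\widehat P_s(x,\cdot)$. Then carry out (iii) with the
average of $g_1,\ldots,g_Q$ in place of $g_t$.

\begin{thm}\label{thm:univ}
  Let $\varepsilon\in(0,1]$ and $M\geq96\,k^2n^4Q^7\varepsilon^{-3}$.
  Suppose that the output of some procedure with budget $Q$ has a law
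  within total variation distance $\varepsilon$ of $\mu_t$. Then the
  pooled version satisfies $\varepsilon_t^M\leq6\varepsilon$.
\end{thm}
The proof is given in Section \ref{sec:acc}.

\begin{rmk}
  The competitor uses the same run length $\Lambda$, which by
  (\ref{eq:par}) has to exceed a polynomial in $Q$ and the other
  parameters. Some lower bound on the run length is essential. With
  single-site updates, a rule that knows the target could steer a
  particle to a hidden mode one coordinate at a time.
\end{rmk}

\subsection{Scope and examples}
In the first two examples, $\L_t$ is the heat bath generator that updates
each coordinate at rate $1/d$.

\subsection*{Example 1. Mixtures}
Suppose that each $\mu_t$ is a mixture of $k$ probability measures, and
that the heat bath dynamics of each of these has spectral gap at least
$\gamma$ on every set $S_a$ of positive probability. Product measures
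have this property with $\gamma=1/d$. Then (\ref{eq:M}) holds, and every
mixture component satisfies (a). The components may overlap in any way,
and the decomposition need not be known. Theorem \ref{thm:split} applies
to evolving mixtures of this kind. For a single mixture, we find that one
typical point from each component is enough to recover the weights.

\begin{coroll}\label{cor:seeds}
  Let $\mu_1=\sum_{i=1}^kw_i\pi_i$ be such a mixture, and let $b\geq k$.
  Let $x_1,\ldots,x_k$ be random points such that the law of $x_i$ is at
  most $b\pi_i$ whenever $w_i\geq1/b$. If
  $\mu_0=k^{-1}\sum_i\delta_{x_i}$, then, on average over these points,
  \[
  \varepsilon_1^M\leq2k/b+3\sqrt{b/M}+1600\,b^3k/M .
  \]
\end{coroll}

\subsection*{Example 2. Ferromagnets with two phases}
Let $A=\{-1,1\}$, and suppose that the heat bath dynamics of $\mu_1$ is
monotone. This covers the ferromagnetic Ising model on any graph, with
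external fields of both signs. Without further assumptions, approximating
$Z_1$ for this class is as hard as approximately counting independent
sets in bipartite graphs \cite{GJ}.

\begin{coroll}\label{cor:mono}
  Assume, in addition to (\ref{eq:M}), that $-\L_1$ itself has at most
  two eigenvalues in $[0,\gamma)$. Let $\mu_0$ be uniform on the two
  constant configurations. Then (\ref{eq:main}) holds with $t=1$, $C=2$
  and $\delta=e^{-M}$.
\end{coroll}
No symmetry between the phases is needed, so the corollary can be applied
at a first order transition.

\subsection*{Example 3. An exponential separation}
Let $A=\{0,1\}$ and $d=n=3m$, and let $\mu_0$ be uniform. At time $t$ we
divide $S$ into the cells $S_a$ with
\[
a\in\{0,\ 10,\ 110,\ \ldots,\ 1^{r-1}0,\ 1^r\},\qquad r=t\wedge m.
\]
The generator $\L_t$ flips each coordinate at rate $1/d$, unless this
would change the cell. We put $B=S_{1^m}$ and $\U_t=-(t-m)^+1_B$, so that
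$\mu_n(B)\geq1-e^{-m}$.

Condition (\ref{eq:M}) holds with $k=m+1$ and $\gamma=1/d$, and one can
take $h=6m$. The uniform distributions on the cells are modes. Each of
them is the endpoint of a lineage with $b=2$. By Theorem \ref{thm:split},
our algorithm has polynomial cost in $m$.

Call an algorithm \emph{energy-based} if it creates states by draws from
$\mu_0$ and by MCMC steps, and if its decisions depend on the states only
through their values under $\U_1,\ldots,\U_n$. Sequential MCMC with
resampling by importance weights, annealed importance sampling, and
simulated and parallel tempering started from $\mu_0$ are energy-based,
whatever their run lengths.

\begin{prop}\label{prop:lower}
  {\rm(i)} An energy-based algorithm that creates $Q$ states visits $B$
  with probability at most $Q2^{-m}$.

  {\rm(ii)} Replace each MCMC step by a uniform draw from the current
  cell, and relabel $S$ by a uniformly random permutation. Then any
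  algorithm that accesses $\U_t$ and the MCMC steps as black boxes, and
  handles at most $Q$ states, visits $B$ with probability at most
  $Q2^{-m}+Q^24^{-m}$.
\end{prop}
In (ii), the lineages are unchanged and $-\L_t$ has at most $m+1$
eigenvalues below $1$. Hence it is not enough to assume (\ref{eq:M}) for
the empty word.

\subsection{Open problems}
1) The polynomials in our bounds have high degree. They show that the
problem is tractable, but they do not give a practical algorithm. It
would be useful to have a cheaper version of the selection rule.

\smallskip

\noindent 2) Condition (\ref{eq:M}) counts every metastable state and
every word $a$, including irrelevant ones. For lattice models at low
temperature, one would want a version that involves only typical words
and states.

\section{Proof of Theorem \ref{thm:tree}}\label{sec:tree}
In this section we omit the index $t$. For a stochastic matrix $R$, let
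\[
\kappa(R):=\sum_y\max_xR(x,y).
\]
If $R$ resamples within each of $k$ disjoint components, then
$\kappa(R)=k$, regardless of their weights. The next lemma is the only
place where (\ref{eq:M}) is used directly.

\begin{lemma}\label{lm:kappa}
  For every word $a$ and all $s\geq\lambda$, one has
  $\tr e^{s\L^a}\leq\kappa(e^{s\L^a})\leq2k$.
\end{lemma}
\begin{proof}
  The first inequality is clear. Let $\mu^a=\mu(\cdot\,|S_a)$, and let
  $(\psi_j)$ be an orthonormal basis of $L^2(\mu^a)$ with
  $-\L^a\psi_j=\theta_j\psi_j$. Write $e^{s\L^a}=F+G$, where $F$ is the
  part of the spectral decomposition with $\theta_j<\gamma$. Then $F$ has
  rank at most $k$. Since $\sum_j\psi_j(x)^2=1/\mu^a(x)\leq e^h/2$, the
  Cauchy--Schwarz inequality gives
  \begin{equation}\label{eq:fast}
  |G(x,y)|=\mu^a(y)\Big|\sum_{\theta_j\geq\gamma}e^{-s\theta_j}
  \psi_j(x)\psi_j(y)\Big|\leq\tfrac12e^{h-\gamma s}\mu^a(y)
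  \leq\tfrac12\mu^a(y).
  \end{equation}
  For each $y$, choose a maximizer $x(y)$ of $e^{s\L^a}(\cdot,y)$, and
  let $J$ be the stochastic matrix with $J(y,x(y))=1$. Then
  \[
  \kappa(e^{s\L^a})=\tr(JF)+\tr(JG).
  \]
  By (\ref{eq:fast}), $\tr(JG)\leq1/2$, and the absolute row sums of $JF$
  are at most $3/2$. So $JF$ has at most $k$ nonzero eigenvalues, each of
  modulus at most $3/2$. The total is at most $(3k+1)/2\leq2k$.
\end{proof}

\begin{lemma}\label{lm:emp}
  Let $\xi$ be the empirical distribution of $N$ independent points with
  law $\rho$. For every stochastic matrix $R$,
  \[
  \E\,\|(\xi-\rho)R\|\leq\sqrt{\kappa(R)/N}.
  \]
\end{lemma}
\begin{proof}
  The variance of $(\xi R)(y)$ is at most
  $N^{-1}\sum_x\rho(x)R(x,y)^2$, and hence at most
  $N^{-1}(\rho R)(y)\max_xR(x,y)$. Take square roots, sum over $y$, and
  apply the Cauchy--Schwarz inequality.
\end{proof}

For $0\le j\le d$, let $\L^{(j)}$ be the generator on $S$ that acts as
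$\L^a$ on $S_a$ for each $a\in A^j$, and let $R_j=e^{\lambda\L^{(j)}}$.
In particular, $R_d=I$. We next show that these kernels hardly change the
distribution of a long run.

\begin{lemma}\label{lm:stat}
  For $x\in S$ and $\rho=P(x,\cdot)$,
  \[
  \|\rho R_0\cdots R_{d-1}-\rho\|\leq d\lambda\sqrt{2h}\,\Lambda^{-1/4}.
  \]
\end{lemma}
\begin{proof}
  The measure $\rho$ is a Poisson mixture of the probability measures
  $(I+\L)^l(x,\cdot)$. Differentiating the Poisson weights w.r.t.\
  $\Lambda$ gives
  \[
  \|\rho\L\|\leq\Lambda^{-1}\E|W-\Lambda|\leq\Lambda^{-1/2},
  \]
  where $W$ is Poisson with mean $\Lambda$. Let $v=1+\rho/\mu$, so that
  $0\leq\log v\leq h$. By reversibility, $\mu(y)\L v(y)=(\rho\L)(y)$.
  Since $\rho\L$ has total mass zero, we obtain
  \[
  \EE(v,\log v)=-\ip{\log v}{\rho\L}\leq\tfrac12h\Lambda^{-1/2}.
  \]
  Put $c(y,z)=\mu(y)\L(y,z)$ and
  $\Gamma=\sum_{y\neq z}c(y,z)|v(y)-v(z)|$. We use the inequality
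  $(r-s)(\log r-\log s)\geq2(r-s)^2/(r+s)$ and then the Cauchy--Schwarz
  inequality to get
  \[
  \EE(v,\log v)\geq\sum_{y\neq z}c(y,z)\frac{(v(y)-v(z))^2}{v(y)+v(z)}
  \geq\frac{\Gamma^2}{\sum_{y\neq z}c(y,z)(v(y)+v(z))}
  \geq\frac{\Gamma^2}4 .
  \]
  The last step holds because the jump rate is at most one and
  $\ip v\mu=2$. Hence $\Gamma\leq\sqrt{2h}\,\Lambda^{-1/4}$.

  Each $\L^{(j)}$ is reversible w.r.t.\ $\mu$, and its jump rates are
  bounded by those of $\L$. Therefore $\|\rho\L^{(j)}\|\leq\Gamma$, and
  \[
  \|\rho R_j-\rho\|
  =\Big\|\int_0^\lambda\rho\L^{(j)}e^{s\L^{(j)}}\,ds\Big\|
  \leq\lambda\Gamma.
  \]
  The claim follows from the identity
  $\rho R_0\cdots R_{d-1}-\rho
  =\sum_{j<d}(\rho R_j-\rho)R_{j+1}\cdots R_{d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
  Consider the probability measures $\beta^j=\sum_{a\in A^j}m_a\beta_a$.
  We have $\beta^0=P(x,\cdot)$, $\beta^d=\widehat P(x,\cdot)$, and
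  $\beta^{j+1}=\sum_{a\in A^j}m_a\xi_a$. Telescoping gives
  \[
  \beta^d-\beta^0R_0\cdots R_{d-1}
  =\sum_{j=0}^{d-1}\ \sum_{a\in A^j}
  m_a\,(\xi_a-\beta_aR_j)\,R_{j+1}\cdots R_d.
  \]
  For $a\in A^j$, the restriction of $R_{j+1}$ to $S_a$ consists of $q$
  diagonal blocks. By Lemma \ref{lm:kappa}, it has $\kappa\leq2qk$.
  Conditionally on the first $j$ levels of the tree, Lemma \ref{lm:emp}
  thus bounds the mean of $\|(\xi_a-\beta_aR_j)R_{j+1}\|$ by
  $\sqrt{2qk/N}$. The remaining factors are contractions, and
  $\sum_{a\in A^j}m_a=1$. Consequently,
  \[
  \E\,\|\beta^d-\beta^0R_0\cdots R_{d-1}\|\leq d\sqrt{2qk/N}.
  \]
  Lemma \ref{lm:stat} now gives the first inequality. By (\ref{eq:par}),
  each of its two terms is at most $1/M$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:env}
The main point is that the envelope dominates accessible measures with
the constant $C$, rather than $C^t$.

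\begin{prop}\label{prop:cover}
  Carry out steps (i) and (ii) for arbitrary stochastic matrices $P_t$
  and random probability measures $\widehat P_t(x,\cdot)$ satisfying
  \[
  \kappa(P_t)\leq2k,\qquad
  \E\,\|\widehat P_t(x,\cdot)-P_t(x,\cdot)\|\leq2/M
  \]
  for all $t$ and $x$. If $\rho$ is $C$-accessible at time $t$, then
  \[
  \E\,\|(\rho-Ce_t)^+\|\leq12\,t\,C^2k^2/M.
  \]
\end{prop}
\begin{proof}
  Fix $s\geq1$, and let $\E'$ denote conditional expectation given the
  complete trees of the stages before $s$. We add an independent copy
  $(X_0,\widehat P_{s,0})$ of the pairs $(X_i,\widehat P_{s,i})$. Put
  $\Delta_i=\widehat P_{s,i}-P_s(X_i,\cdot)$. This measure has mass zero,
  so $\E'\|\Delta_i^\pm\|\leq1/M$. For every set $\mathcal I$ of indices,
  \[
  \max_{i\in\mathcal I}\widehat P_{s,i}(y)
  \leq\max_xP_s(x,y)+\sum_{i\in\mathcal I}\Delta_i^+(y),
  \]
  and therefore
  \begin{equation}\label{eq:mass}
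  \E'\,\big\|\max_{i\in\mathcal I}\widehat P_{s,i}\big\|
  \leq2k+|\mathcal I|/M.
  \end{equation}
  In particular $\E\|e_s\|\leq3k$, and this also holds for $s=0$.

  At each point $y$, at most one index is a strict maximizer. Hence
  \[
  \sum_{i=0}^M\Big(\widehat P_{s,i}(y)
  -\max_{j\neq i}\widehat P_{s,j}(y)\Big)^+
  \leq\max_{0\leq i\leq M}\widehat P_{s,i}(y).
  \]
  By exchangeability and (\ref{eq:mass}), it follows that
  $\E'\|(\widehat P_{s,0}-e_s)^+\|\leq(2k+1)/M$. Adding
  $\E'\|\Delta_0^-\|$, we get $\E'\|(P_s(X_0,\cdot)-e_s)^+\|\leq4k/M$.
  Conditionally, $X_0$ is independent of $e_s$ and has law
  $e_{s-1}/\|e_{s-1}\|$. Thus
  \begin{equation}\label{eq:new}
  \E\sum_xe_{s-1}(x)\,\|(P_s(x,\cdot)-e_s)^+\|
  \leq\frac{4k}M\,\E\|e_{s-1}\|\leq\frac{12k^2}M.
  \end{equation}

  Now let $\rho_s=\rho_0T_1\cdots T_s$ be as in (\ref{eq:acc}), and put
  $u_s=\|(\rho_s-Ce_s)^+\|$. Then $u_0=0$. We split
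  $\rho_{s-1}=\rho'+\rho''$ with $\rho'=\rho_{s-1}\wedge Ce_{s-1}$, so
  that $\|\rho''\|=u_{s-1}$. Since $\|\rho'\|\leq1$,
  \[
  \rho_s-Ce_s\leq\rho''T_s+\sum_x\rho'(x)\big(T_s(x,\cdot)-Ce_s\big).
  \]
  The first term has mass at most $u_{s-1}$, because $T_s$ is
  sub-stochastic. In the second we use $T_s\leq CP_s$, take positive
  parts, and use $\rho'\leq Ce_{s-1}$. This gives
  \[
  u_s\leq u_{s-1}+C^2\sum_xe_{s-1}(x)\,\|(P_s(x,\cdot)-e_s)^+\|,
  \]
  and the assertion follows from (\ref{eq:new}).
\end{proof}

For step (iii) we use a standard truncation estimate.

\begin{lemma}\label{lm:is}
  Let $\mu$ and $g$ be probability measures, let $Y_1,\ldots,Y_L$ be
  independent with law $g$, and put
  $\nu=L^{-1}\sum_l(\mu/g)(Y_l)\,\delta_{Y_l}$. For $K>0$ and $|f|\leq1$,
  \[
  \E\,|\ip f\nu-\ip f\mu|\leq\sqrt{K/L}+2\,\|(\mu-Kg)^+\|.
  \]
\end{lemma}
\begin{proof}
  Split $\mu$ into $\mu'=\mu\wedge Kg$ and $\mu''=(\mu-Kg)^+$, and split
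  $\nu=\nu'+\nu''$ accordingly. Then $\ip f{\nu'}$ has mean
  $\ip f{\mu'}$ and variance at most $K/L$. Moreover,
  $\E\|\nu''\|\leq\|\mu''\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
  Proposition \ref{prop:cover} applies by Lemma \ref{lm:kappa} and
  Theorem \ref{thm:tree}. Since $e_t\leq Mg_t$, it yields
  \[
  \E\,\|(\mu_t-CMg_t)^+\|\leq\delta+12\,t\,C^2k^2/M.
  \]
  Now (\ref{eq:main}) follows from Lemma \ref{lm:is}, applied
  conditionally on $g_t$ with $K=CM$ and $L=M^2$.

  At each stage, the roots of the trees require $MN(\Lambda+\lambda)$
  MCMC steps on average. Step (iii) and the rejection sampling together
  produce at most $2M^2$ points on average. Each point opens at most $d$
  further nodes in each of the $M$ trees, and a node costs $N\lambda$
  steps on average. By (\ref{eq:par}), the sum
  $MN(\Lambda+\lambda)+2M^3dN\lambda$ is at most $3MN\Lambda$.
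\end{proof}

\section{Proofs of Theorems \ref{thm:split} and \ref{thm:univ}}
\label{sec:acc}
We first show that a move connects most pairs of points in a mode.

\begin{lemma}\label{lm:mode}
  If $\pi$ is a mode at time $t$, then
  \[
  (\pi\otimes\pi)\big\{(x,y):\ \pi(y)>8b\,P_t(x,y)\big\}
  \leq\frac{100\,b^2k}{\gamma\Lambda}\leq\frac{25\,b^2k}M .
  \]
\end{lemma}
\begin{proof}
  We omit the index $t$. With $(\theta_j,\psi_j)$ denoting the
  eigenvalues and eigenfunctions of $-\L$, let
  \[
  p(x,y)=P(x,y)/\mu(y)=\sum_je^{-\Lambda\theta_j}\psi_j(x)\psi_j(y).
  \]
  Put $\sigma=\pi e^{\Lambda\L/2}$. By reversibility, the Cauchy--Schwarz
  inequality and (b),
  \begin{equation}\label{eq:mean}
  \ip p{\pi\otimes\pi}=\sum_z\frac{\sigma(z)^2}{\mu(z)}
  \geq\frac{\sigma(D)^2}{\mu(D)}\geq\frac1{4bw}.
  \end{equation}
  Since $\theta e^{-\Lambda\theta}\leq1/(e\Lambda)$, we have
  $\EE(p(\cdot,y))\leq p(y,y)/(e\Lambda)$. Subadditivity of the variance,
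  the symmetry of $p$, condition (a) and Lemma \ref{lm:kappa} now give
  \begin{align*}
  \var_{\pi\otimes\pi}(p)&\leq2\sum_y\pi(y)\var_\pi(p(\cdot,y))
  \leq\frac2{e\gamma\Lambda w}\sum_y\pi(y)\,p(y,y)\\
  &\leq\frac{2\tr P}{e\gamma\Lambda w^2}
  \leq\frac{4k}{e\gamma\Lambda w^2}.
  \end{align*}
  By (\ref{eq:mean}) and Chebyshev's inequality, $p\geq1/(8bw)$ outside a
  set of measure at most $256\,b^2k/(e\gamma\Lambda)$. Note that $w$ has
  cancelled. Outside this set,
  \[
  P(x,y)=p(x,y)\mu(y)\geq p(x,y)\,w\pi(y)\geq\pi(y)/(8b).
  \]
  Finally, $\gamma\Lambda\geq4hM\geq4M$ by (\ref{eq:par}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}]
  Fix a lineage $\pi_0,\ldots,\pi_t$. For $s<t$, let $\sigma_s$ be the
  normalization of $\pi_s\wedge\pi_{s+1}$, and let $\sigma_t=\pi_t$. Then
  $\sigma_0\leq b\mu_0$, and for $s\geq1$ both $\sigma_{s-1}$ and
  $\sigma_s$ are bounded by $b\pi_s$. Define
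  \[
  \rho_0=\sigma_0,\qquad
  T_s(x,y)=\sigma_s(y)\,1_{\{\pi_s(y)\leq8bP_s(x,y)\}} .
  \]
  These satisfy (\ref{eq:acc}) with $C=8b^2$. The measure
  $\rho_0T_1\cdots T_t$ is obtained by taking independent points with
  laws $\sigma_0,\ldots,\sigma_t$, and discarding the last one if any of
  the indicators vanishes. It is therefore bounded by $\pi_t$. By Lemma
  \ref{lm:mode}, the discarded mass is at most $25\,t\,b^4k/M$.

  By convexity, Theorem \ref{thm:main} applies with $C=8b^2$ and with
  $\delta+25\,t\,b^4k/M$ in place of $\delta$. The stated bound follows,
  since $\sqrt8\leq3$ and $24\cdot64+50\leq1600$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
  Let $\overline P=n^{-1}\sum_sP_s$ and $C=2nQ^3/\varepsilon$. We have
  $\kappa(\overline P)\leq2kn$. Hence Proposition \ref{prop:cover}
  applies to the pooled version, with $\overline P$ at every stage and
  with $kn$ in place of $k$.

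  We apply one more move $P_t$ to the output of the given procedure. This
  does not increase the distance to $\mu_t$. The procedure now makes at
  most $Q$ draws and at most $Q$ moves. Its output has an ancestral line
  $V_0,\ldots,V_\ell$ of random length $\ell\in\{1,\ldots,Q\}$. Let $p_l$
  be the probability that $\ell=l$. Conditionally on this event, let
  $r_0^l$ be the law of $V_0$, and let $r_s^l(x,\cdot)$ be the law of
  $V_s$ given $V_{s-1}=x$. Undefined rows are set to zero. Then
  $r_0^lr_1^l\cdots r_s^l$ is the conditional law of $V_s$, although the
  line need not be Markovian.

  We delete the entries with $r_0^l(x)>C\mu_0(x)$ or
  $r_s^l(x,y)>C\overline P(x,y)$, replacing them by zero. The resulting
  product $\rho^l$ is $C$-accessible at stage $l$. The mass lost from
  $p_l\,r_0^l\cdots r_l^l$ is at most the sum over $s$ of the
  probabilities that $\ell=l$ and that the $s$-th step of the line uses a
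  deleted entry.

  Fix $l$ and $s\geq1$. In each row, the deleted entries have
  $\overline P$-mass at most $1/C$. So any move of the procedure, however
  it is chosen, uses one of them with conditional probability at most
  $n/C$. The probability that some move does so is at most $Qn/C$. The
  same bound holds for the draws when $s=0$. There are at most $2Q^2$
  pairs $(l,s)$, so the total loss is at most $2nQ^3/C=\varepsilon$.
  Consequently,
  \[
  \Big\|\Big(\mu_t-\sum_lp_l\rho^l\Big)^+\Big\|\leq2\varepsilon .
  \]
  The average $g$ of $g_1,\ldots,g_Q$ satisfies $e_l\leq MQg$ for each
  $l$. By Proposition \ref{prop:cover} and the choice of $M$,
  \[
  \E\,\|(\mu_t-CMQg)^+\|\leq2\varepsilon+12\,QC^2k^2n^2/M
  \leq5\varepsilon/2 .
  \]
  Since $CQ/M\leq\varepsilon^2$, Lemma \ref{lm:is} completes the proof.
\end{proof}

\appendix

\section{Proofs for the examples}

\subsection*{Mixtures}
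We verify (\ref{eq:M}) by the argument of \cite{KLV}. The heat bath
Dirichlet form of a measure $\mu$ is
\[
\EE_\mu(f)=\frac1d\sum_{j=1}^d\ \min_{\varphi}\ \ip{(f-\varphi)^2}\mu,
\]
where $\varphi$ runs over the functions that do not depend on the $j$-th
coordinate. This expression is concave in $\mu$. For
$\mu=\sum_iw_i\pi_i$, we obtain
\[
\EE_\mu(f)\geq\sum_iw_i\,\EE_{\pi_i}(f)
\geq\gamma\sum_iw_i\var_{\pi_i}(f).
\]
This proves (a). On the subspace defined by the $k$ conditions
$\ip f{\pi_i}=0$, the right side equals $\gamma\ip{f^2}\mu$. By the
min-max principle, there are at most $k$ eigenvalues below $\gamma$. The
same argument applies on each $S_a$, because $\mu(\cdot\,|S_a)$ is a
mixture of the measures $\pi_i(\cdot\,|S_a)$.

\begin{proof}[Proof of Corollary \ref{cor:seeds}]
  If $w_i\geq1/b$, then $\pi_i$ is a mode, with $D=S$. Since
  $\delta_{x_i}\leq k\mu_0$, the measure
  \[
  \rho^i(y)=\pi_i(y)\,1_{\{\pi_i(y)\leq8bP_1(x_i,y)\}}
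  \]
  is $8b$-accessible at time $1$. By Lemma \ref{lm:mode},
  $\E\|\pi_i-\rho^i\|\leq25\,b^3k/M$. The remaining components have total
  weight at most $k/b$, and we put $\rho^i=0$ for them. Now apply Theorem
  \ref{thm:main} to $\rho=\sum_iw_i\rho^i$, conditionally on the points
  $x_i$, and use $k\leq b$.
\end{proof}

\subsection*{Monotone dynamics}
\begin{proof}[Proof of Corollary \ref{cor:mono}]
  The eigenvalue $0$ is simple. Suppose that there is a second eigenvalue
  $\theta<\gamma$, with normalized eigenfunction $\psi$. We may take
  $\psi$ increasing, by the following known argument \cite{Nacu}.
  Increasing functions span all functions, so one of them, say $f$,
  satisfies $\ip{f\psi}{\mu_1}\neq0$. The functions
  $e^{\theta s}(e^{s\L_1}f-\ip f{\mu_1})$ are increasing, and they
  converge to $\ip{f\psi}{\mu_1}\,\psi$ as $s\to\infty$.

  Since $\psi$ is increasing and has mean zero, there is a probability
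  measure $\rho_0$ on the two constant configurations with
  $\ip\psi{\rho_0}=0$. If there is no second eigenvalue below $\gamma$,
  take $\rho_0=\mu_0$. In both cases $\rho_0\leq2\mu_0$, and
  (\ref{eq:fast}) gives
  $\|\rho_0P_1-\mu_1\|\leq e^{h-\gamma\Lambda}\leq e^{-M}$.
\end{proof}

\subsection*{Lower bounds}
\begin{proof}[Proof of Proposition \ref{prop:lower}]
  (i) Run the algorithm with every reported energy replaced by zero. Its
  decisions are then independent of the states. Every MCMC step preserves
  the uniform distribution, so each created state is uniform, and lies in
  $B$ with probability $2^{-m}$. The true run agrees with this run until
  a state in $B$ is created.

  (ii) We reveal the permutation only as needed. Consider an auxiliary
  run in which all reported energies are zero, and each created state
  receives a uniformly chosen unused label. If the algorithm names an
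  unused label itself, we attach an independent uniform state to that
  label. Again the decisions are independent of the states, and each
  state is uniform. All cells have at least $4^m$ elements, so a new
  state coincides with a given earlier one with probability at most
  $4^{-m}$. The true run can be coupled to the auxiliary run until two
  states coincide or $B$ is visited. A union bound gives the claim.
\end{proof}

\end{document}
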